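\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bof}{{\bm{f}}}
\newcommand{\bM}{{\bm{M}}}
\newcommand{\bJ}{{\bm{J}}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\pemp}{{p_{\mathcal{D}}}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newtheorem{theorem}{Theorem}[section]

\title{Deriving the memory of short-run training in Energy-Based Models\\ without a spectral expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary treatment of the main theorem of Agoritsas, Catania, Decelle and Seoane. It states that an Energy-Based Model (EBM) trained to a fixed point with non-convergent Markov chains reproduces the generalized moments of the data, but only if it is sampled with the update rule, initialization and chain length used in training. We replace their spectral expansion by a scaling identity and the convergence of a monotone function. One short argument then covers discrete and continuous time, and discrete and continuous variables. Read literally, the ``only if'' is false, as we show with two spins. We prove it in the following form: finitely many lengths reproduce the moments, at most one initialization or rule does so on each path towards equilibrium and, for finitely many states, the successful choices have measure zero. Finally, we show that for a Boltzmann machine and almost all data correlations, the training length is the only one that works.
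\end{abstract}

\section{Introduction}

Fitting an EBM by maximum likelihood requires an equilibrium average at every update of the parameters. In practice this average is replaced by the output of a short Markov chain Monte Carlo (MCMC) run, started from the data \citep{hinton} or from noise \citep{nijkamp}. The substitution biases the learned parameters \citep{carreira}. It also ties the model to its sampler: the best samples are observed when generation repeats the run used in training \citep{nijkamp,decelle,hasan}.

Theorem~3.1 of \citet{acds} expresses this observation in two halves. The direct half says that, at a fixed point of the training, the training sampler reproduces the generalized moments of the data. This is the fixed-point equation itself, as \citet{nijkamp} had pointed out. That one-line argument cannot be shortened, and we use it unchanged. The converse half says that the moments are reproduced only if the rule, the initialization and the length are those of the training.

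The only argument we know that addresses both halves is the original one. It diagonalizes the master equation, isolates the stationary mode with the Perron--Frobenius theorem, and writes the error of a sampler as a sum over the other modes. The construction is repeated for discrete time, and again for continuous variables, where it takes a complete basis of eigenfunctions for granted. The sum is seen to vanish for the training sampler, but its other zeros are not examined. Such zeros exist, so the converse cannot be proved word for word. What can be proved is that they are exceptional.

In this paper, we obtain both the error formula and this converse without any eigenvectors. The idea is that a chain which has once been redrawn from equilibrium stays at equilibrium. Random redrawing therefore multiplies its bias by a known factor, whereas matching the data requires one exact nonzero bias. The device is familiar as teleportation in PageRank \citep{haveliwala,serra} and as stochastic resetting \citep{evans}; our contribution is to apply it to the converse. We first treat arbitrary EBMs. We then turn to two solvable models, one showing that the literal converse fails and one where it does hold for the chain length.

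\section{Preliminaries: Training with a fixed sampling protocol}
\label{sec:prelim}

An EBM is a family of distributions $p_\bt(x)\propto e^{-E_\bt(x)}$. Its \emph{generalized moments} are the averages of $\bof_\bt=\nabla_\bt E_\bt$. For data with distribution $\pemp$, the log-likelihood has gradient $\av{\bof_\bt}_{p_\bt}-\av{\bof_\bt}_\pemp$.

A \emph{protocol} is a triple $S=(R,q,k)$ made of an update rule, an initial distribution and a length. Let $P$ be a Markov kernel in detailed balance with $p_\bt$.
\begin{itemize}
\item In discrete time, the rule is $R=P$, and $T_k=P^k$ for $k=1,2,\dots$
\item In continuous time, the rule is a generator $R=\nu(P-I)$ with $\nu>0$, and $T_k=e^{kR}$ for $k>0$. Every reversible master equation with finitely many states has this form.
\end{itemize}
The protocol produces samples with law $qT_k$, and $\av{\cdot}_S$ denotes the average over them. Training with a protocol $S_0=(R_0,p_0,k_0)$, whose rule depends on $\bt$, follows the vector field $\av{\bof_\bt}_{S_0}-\av{\bof_\bt}_\pemp$. We place ourselves at a zero $\bt^*$ of this field and write $\pi=p_{\bt^*}$ and $\bof=\bof_{\bt^*}$, so that
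\begin{equation}\label{eq:fixed}
\av{\bof}_{S_0}=\av{\bof}_\pemp .
\end{equation}
A protocol $S$ \emph{matches} if $\av{\bof}_S=\av{\bof}_\pemp$. The training is \emph{non-convergent} if its chains have not reached the average they are meant to estimate, that is, if $\av{\bof}_{S_0}\neq\av{\bof}_\pi$. A weaker meaning of the word is discussed in Sec.~\ref{sec:spins}.

As in \citet{acds}, the chains are irreducible and, in discrete time, aperiodic. We use this only through the standard fact that $T_2$ is then irreducible too: no set $A$ with $0<\pi(A)<1$ is closed under $T_2$ (Appendix~\ref{ap:two}). We take the components $f_i$ and the initial densities $dq/d\pi$ to lie in $L^2(\pi)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. This is automatic for finitely many states, and it is the setting of the original expansion for continuous variables. On this space $T_k$ is self-adjoint by detailed balance, and a contraction by Jensen's inequality.

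\section{Finite-time sampling: The memory of a protocol}
\label{sec:main}

We define the \emph{memory} of a protocol as its bias with respect to equilibrium. Since $\pi T_k=\pi$, it equals
\begin{equation}\label{eq:memory}
\bM(S)=\av{\bof}_S-\av{\bof}_\pi=(q-\pi)\,T_k\,\bof .
\end{equation}
We set $\bM_0=\bM(S_0)$, so non-convergence reads $\bM_0\neq\bm 0$. We need three properties of the memory.

Firstly, \emph{it determines the error}. Subtracting Eq.~\eqref{eq:fixed} from $\av{\bof}_S$ gives
\begin{equation}\label{eq:error}
\av{\bof}_S-\av{\bof}_\pemp=\bM(S)-\bM_0 .
\end{equation}

Secondly, \emph{it can be rescaled}. Let $\Pi(x,\cdot)=\pi$ be the kernel that redraws the state from equilibrium. For $r,s\in(0,1]$, put
\begin{equation*}
q_r=rq+(1-r)\pi,\qquad
R_s=\begin{cases}
sR+(1-s)\Pi & \text{in discrete time},\\
R+\log(1/s)\,(\Pi-I) & \text{in continuous time}.
\end{cases}
\end{equation*}
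These are again an initialization and a reversible rule. Signed measures of total mass zero are preserved by $R$ and annihilated by $\Pi$. On them, $R_s$ therefore acts as $sR$ in discrete time and as $R+(\log s)I$ in continuous time. In both cases $T_k$ is multiplied by $s^k$. As $q_r-\pi=r(q-\pi)$ has mass zero, Eq.~\eqref{eq:memory} gives
\begin{equation}\label{eq:scale}
\bM(R_s,q_r,k)=r\,s^k\,\bM(R,q,k).
\end{equation}
The factor $rs^k$ is the probability that no redrawing has occurred.

Thirdly, \emph{it fades}. This is ordinary convergence to equilibrium, for which we include a classical Hilbert-space argument. Let $g=f_i-\av{f_i}_\pi$. The function $a(k)=\|T_kg\|^2$ is non-increasing, so it has a limit, and by self-adjointness
\begin{equation*}
\|T_{2k}g-T_{2l}g\|^2=a(2k)-2a(k+l)+a(2l)\longrightarrow0\qquad(k,l\to\infty).
\end{equation*}
Hence $T_{2k}g$ converges to some $h$ of mean zero with $T_2h=h$. For the chain $X_k$ started from $\pi$, we have $\mathbb E[(h(X_2)-h(X_0))^2]=2\|h\|^2-2(h,T_2h)=0$. Each set $\{h>c\}$ is thus closed under $T_2$, so $h$ is constant, and therefore zero. It follows that $a(k)\to0$, and by the Cauchy--Schwarz inequality
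\begin{equation}\label{eq:fade}
|M_i(R,q,k)|=|(dq/d\pi,\,T_kg)|\le\|dq/d\pi\|\sqrt{a(k)}\longrightarrow0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let an EBM be trained to a fixed point with a protocol $S_0$, in the setting of Sec.~\ref{sec:prelim}. Then $S_0$ matches, and any other protocol $S$ has error $\bM(S)-\bM_0$. If the training is non-convergent, then for every protocol $(R,q,k)$, and in particular for $S_0$:
\begin{enumerate}
\item[(a)] $(R,q,k')$ matches for only finitely many lengths $k'$, and its error tends to $-\bM_0\neq\bm0$ as $k'\to\infty$;
\item[(b)] $(R,q_r,k)$ matches for at most one $r\in(0,1]$;
\item[(c)] $(R_s,q,k)$ matches for at most one $s\in(0,1]$;
\item[(d)] if there are finitely many states, the initializations that match with $(R,k)$ have Lebesgue measure zero among all distributions, and the rules that match with $(q,k)$ have Lebesgue measure zero among all rules in detailed balance with $\pi$.
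\end{enumerate}
\end{theorem}

The proof now only collects the three properties. The first two assertions are Eqs.~\eqref{eq:fixed} and~\eqref{eq:error}, so a protocol matches exactly when its memory is $\bM_0$.

For (a), Eq.~\eqref{eq:fade} gives the limit of the error and confines the matching lengths to a bounded interval. This settles discrete time. In continuous time $R$ is bounded, so each component of the error is an entire function of $k'$. One component has a nonzero limit, and it therefore has finitely many zeros in a bounded interval.

Statements (b) and (c) follow from Eq.~\eqref{eq:scale}, because at most one scalar can multiply a given vector into $\bM_0\neq\bm 0$.

For (d), the matching sets are closed, by continuity. By (b), each half-line issuing from $\pi$ contains at most one matching initialization, and integration in polar coordinates gives measure zero. By (c), the same holds for discrete-time rules and half-lines issuing from $\Pi$. In continuous time, (c) allows at most one matching rule on each line parallel to $\Pi-I$, and Fubini's theorem applies.\qed

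\medskip
Since $(R,q,k)$ is arbitrary, the theorem also covers simultaneous changes. For instance, with finitely many states and any discrete-time rule, almost every initialization fails at all lengths at once. In continuous time one need not allow non-local rules such as $R_s$. Multiplying $R$ by a constant is the same as multiplying $k$ by it, so (a) and polar coordinates also give measure zero among the rules with any prescribed connected graph of moves.

When the rule has a basis of eigenvectors, expanding $q-\pi$ and $p_0-\pi$ in that basis turns Eq.~\eqref{eq:error} into the sum over modes of \citet{acds}. If training is stopped at an estimated gradient $\bm\varepsilon\neq\bm0$, one simply adds $\bm\varepsilon$ to the right-hand sides of Eqs.~\eqref{eq:fixed} and~\eqref{eq:error}.

\section{Solvable models}

The proof is complete, and nothing below is needed for it. We now use two models to ask whether the exceptions left by Theorem~\ref{thm:main} can be removed.

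\subsection{Exact results for two spins}
\label{sec:spins}

Take $x\in\{\pm1\}^2$ and $E_\theta=\theta(x_1+x_2)$, so that $f=x_1+x_2$. Spin $i$ receives heat-bath updates at rate $\nu_i>0$, which is an irreducible and reversible rule. If its initial mean is $m_i$, then
\begin{equation*}
\av{x_i}_S=m_i\,e^{-\nu_ik}-(1-e^{-\nu_ik})\tanh\theta .
\end{equation*}
Let the data consist of one copy of $(1,1)$ and eight copies of $(1,-1)$, so that $\av{f}_\pemp=2/9$. Train with the protocol in the first row of the table below. The estimated gradient is $-\frac89\tanh\theta$, whose flow converges to $\theta^*=0$ from every starting point. There $M_0=2/9$, so the training is non-convergent.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Protocol & $(\nu_1,\nu_2)$ & $(m_1,m_2)$ & $k$ & $(\av{x_1}_S,\av{x_2}_S)$ at $\theta^*$\\
\midrule
training & $(1,2)$ & $(1,-1)$ & $\log(3/2)$ & $(2/3,\,-4/9)$\\
another length & $(1,2)$ & $(1,-1)$ & $\log 3$ & $(1/3,\,-1/9)$\\
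another initialization & $(1,2)$ & $(1/3,0)$ & $\log(3/2)$ & $(2/9,\,0)$\\
another rule & $(2,\log_{3/2}(9/2))$ & $(1,-1)$ & $\log(3/2)$ & $(4/9,\,-2/9)$\\
\bottomrule
\end{tabular}
\end{center}
The four protocols produce four different laws, and each gives $\av{f}_S=2/9$. The literal ``only if'' thus fails for each ingredient separately. In particular, neither ``finitely many'' in (a) nor ``measure zero'' in (d) can be improved to uniqueness.

One might also wish to call a training non-convergent as soon as its output law differs from $\pi$. That is too weak for (a)--(c). Indeed, if $\bM_0=\bm0$, Eq.~\eqref{eq:scale} shows that all the redrawn versions of $S_0$ match. For an example, train with $\nu_1=\nu_2=1$ and $(m_1,m_2)=(1,-1)$ on data with $\av f_\pemp=0$. The estimated gradient is $-2(1-e^{-k_0})\tanh\theta$, so again $\theta^*=0$. The chain is never at equilibrium, since $\av{x_1}_S=e^{-k}$, and yet every length matches. Appendix~\ref{ap:weak} gives a converse that survives even in this case.

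\subsection{Exact results for the Boltzmann machine}

In the previous model the data were tuned to produce a coincidence. Consider now $N\ge3$ spins with $E_\bJ=\sum_{i<j}J_{ij}x_ix_j$, where $\bJ\in\mathbb R^d$ and $d=\binom N2$. Chains start from the uniform law, and each step is a heat-bath update at a uniformly chosen site. Let $\bmu_k(\bJ)\in\mathbb R^d$ be the vector of pair correlations after $k$ steps, and $\bmu_\infty(\bJ)$ its equilibrium value. All these maps are real analytic.

They are explicit when $J_{12}$ is the only nonzero coupling. An update at site $1$ or $2$ then redraws $x_1x_2$ with mean $-\tanh J_{12}$, and any other update leaves it unchanged. Hence
\begin{equation}\label{eq:axis}
[\bmu_k(\bJ)]_{12}=-(1-\rho^k)\tanh J_{12},\qquad \rho=1-2/N\in(0,1).
\end{equation}

\begin{theorem}\label{thm:bm}
Fix a training length $k_0\ge1$. For Lebesgue-almost every vector $\bm C\in\mathbb R^d$ of data correlations, the training is non-convergent at each of its fixed points, and $k_0$ is the only length that matches there with the training rule and initialization.
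\end{theorem}

The proof uses the fact that a real-analytic function on $\mathbb R^d$ either vanishes identically or has a zero set of measure zero \citep{mityagin}. By Eq.~\eqref{eq:axis}, the map $\bmu_k-\bmu_{k_0}$ is not identically zero for any $k\in\{1,2,\dots,\infty\}$ other than $k_0$. The union $Z$ of the zero sets of these maps is therefore null. So is $\bmu_{k_0}(Z)$, because $\bmu_{k_0}:\mathbb R^d\to\mathbb R^d$ is locally Lipschitz. A fixed point satisfies $\bmu_{k_0}(\bJ^*)=\bm C$. If $\bm C\notin\bmu_{k_0}(Z)$, then $\bJ^*\notin Z$, so $\bmu_k(\bJ^*)\neq\bm C$ for all $k\neq k_0$, including $k=\infty$.\qed

\medskip
The statement is not empty. In the situation of Eq.~\eqref{eq:axis} the other pair correlations vanish by spin-flip symmetry, so $\bmu_{k_0}$ has Jacobian $-(1-\rho^{k_0})I$ at $\bJ=\bm0$. By the inverse function theorem, fixed points exist for every small $\bm C$. The part concerning $k=\infty$ parallels the finding of \citet{carreira} that contrastive divergence is biased in general.

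\section{Conclusions}

Short-run training fixes one vector, the memory of the training protocol, and a sampler reproduces the moments of the data exactly when it has the same memory. Mixing the initialization or the rule with equilibrium shrinks this vector, and long runs erase it. This accounts for the dependence on all three ingredients of the protocol without any description of the relaxation modes. Other protocols can match by coincidence, so uniqueness requires more information about the model and the data, as in Theorem~\ref{thm:bm}.

\appendix

\section{Irreducibility of the two-step chain}
\label{ap:two}

For completeness, we check the standard fact quoted in Sec.~\ref{sec:prelim}. Sets are taken up to $\pi$-null sets, and $A$ is \emph{closed} under a kernel $K$ if $K(x,A)=1$ on $A$. Irreducibility implies that every set closed under $P$ has probability $0$ or $1$. Suppose that $A$ is closed under $T_2$ and that $0<\pi(A)<1$.

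In continuous time, $T_2\ge2\nu e^{-2\nu}P$, so $A$ is closed under $P$, a contradiction.

In discrete time, $P^21_A\ge1_A$ and both sides have the same mean, so they are equal. The function $u=P1_A$ takes values in $[0,1]$ and satisfies $\|u\|^2=(1_A,P^21_A)=\av{u}_\pi$. It is therefore the indicator of a set $B$, and $P1_B=1_A$. Thus the chain moves from $A$ to $B$ and from $B$ to $A$. Both $A\cap B$ and $A\cup B$ are then closed under $P$, which forces $B$ to be the complement of $A$. This contradicts aperiodicity.

\section{A converse with no assumption on convergence}
\label{ap:weak}

Suppose that there are finitely many states and that some $f_i$ is not constant. (Otherwise every sampler matches.) Then almost every protocol fails to match, whether or not $\bM_0$ vanishes. Here rules and initializations carry Lebesgue measure, and lengths carry counting or Lebesgue measure.

Indeed, $T_k$ is invertible for every continuous-time rule. It is invertible for almost every discrete-time rule, because $\det P$ is a polynomial on the convex set of kernels in detailed balance with $\pi$, and is nonzero at $P=I$. An invertible $T_k$ fixes the constants, so $T_kf_i$ is not constant. The affine function $q\mapsto qT_kf_i$ is then not constant on the simplex, and it takes the value $\av{f_i}_\pemp$ only on a null set. Fubini's theorem concludes the proof.\qed

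\end{document}
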